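# A nearly tight conditional lower bound for global minimization of the ℓ₀+ℓ₂ image smoothing model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $\ell_0+\ell_2$ analysis model of Song, Li, Yao, Ma and Bao comes with an algorithm whose guarantee is local. We study the cost of a global guarantee for the smoothing of greyscale images, with quadratic fidelity and the non-periodic discrete gradient. For a fixed number $H$ of rows, dynamic programming reaches the minimum within $\epsilon$ in time $\epsilon^{-H/2}$, up to a factor polynomial in the input size and the intensity range. Assuming the strong exponential time hypothesis, we prove that no algorithm achieves an exponent below $(H-3)/2$. This holds for every $H\ge4$ and every fixed pair of positive rational regularization parameters, even if a factor subexponential in the width is allowed. The hard inputs have bounded intensities, given to high precision. Without any hypothesis, we construct inputs with $\epsilon^{-(H-3)/2+\delta}$ global minimizers that are pairwise $\sqrt\epsilon$ apart on one column, for any $\delta>0$.

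Keywords: L0 optimization, image smoothing, global minimization, fine-grained complexity

## 1. Introduction

Image smoothing removes fine detail from an image and keeps its main edges. Variational methods do this by penalizing the gradient, for example through the total variation [1] or the number of nonzero differences [2]. Song *et al* [3] combined the $\ell_0$-norm with a squared $\ell_2$-norm. For smoothing, their model is

$$\min_u\ E(u)=\frac12\|u-u_0\|_2^2+\lambda\|\nabla u\|_0+\frac\beta2\|\nabla u\|_2^2, \tag{1}$$

where $u_0$ is the input image and $\lambda,\beta>0$. They proposed an inexact augmented Lagrangian method and showed that a bounded sequence of iterates accumulates at a KKT point. When the transform is a wavelet tight frame, they showed that this point is a local minimizer. A variant with exact multipliers is analyzed in [4].

Local minimizers of (1) are plentiful. One may prescribe any set of vanishing differences and minimize the quadratic terms, and the result is a local minimizer [5]. It is therefore natural to ask how far the guarantee of [3] can be strengthened. How fast can any method approach the *global* minimum?

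Known hardness results do not answer this question. The NP-hardness proofs in [6–8] encode an instance in the transform, the forward operator or general data costs, whereas in (1) only the image can vary. For one row and $\beta=0$, the problem is solved exactly in quadratic time (see [9]). For quadratic programs with indicator variables and small bandwidth or treewidth, there are dynamic programming methods [10–12]. These include approximation schemes in which the exponent of $1/\epsilon$ grows linearly with the width parameter [10, 11]. Reductions from Subset Sum show that some related problems of bounded width are NP-hard [11, 13], but NP-hardness does not say what that exponent must be.

We determine the exponent for (1) up to an additive $3/2$, assuming the strong exponential time hypothesis (SETH) [14]. Our contributions are as follows.

- For all fixed rational $\lambda,\beta>0$ and images with $H\ge4$ rows, SETH excludes every exponent below $(H-3)/2$ (theorem 3.2). A standard quantized dynamic program attains $H/2$ (theorem 3.1). The parameter values used in [3] are covered. We know of no earlier lower bound on this exponent.
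- We show that the $\ell_2$ term lets each of $H-3$ rows carry almost $\frac12\log_2(1/\epsilon)$ bits across the image. The main device writes $m$ binary choices into these rows while damping their content only by a polynomial in $m$.
- We give an unconditional example in which the global minimizers alone occupy $\epsilon^{-(H-3)/2+\delta}$ separated column states (theorem 4.1).

The result is in the spirit of the SETH bounds for dynamic programming on graphs [15]. We start from the Subset Sum bound of Abboud *et al* [16] and split numbers into digits as in [17]. Passing partial sums along a chain of squares is a familiar idea (compare [13]). The new part is to realize such a chain within (1), with uniform weights and almost no loss of precision.

Section 2 presents the algorithm and the building blocks of the reduction. Section 3 proves the two bounds, section 4 gives the example, and section 5 concludes.

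## 2. Proposed approach

An image is a real function on an $H\times N$ grid. Edges join horizontally or vertically adjacent pixels, without wrap-around. The vector $\nabla u$ has one difference per edge, and an edge with nonzero difference is a *jump* of $u$. The parameters $\lambda,\beta>0$ are fixed rationals. Put

$$A=I+\beta\nabla^\top\nabla,\qquad \|v\|_A^2=v^\top Av.$$

Then

$$E(u)=\tfrac12\|u-A^{-1}u_0\|_A^2+\lambda\|\nabla u\|_0+\text{const}. \tag{2}$$

**Definition 2.1.** An image $u$ is an *$\epsilon$-minimizer* if $E(u)\le\min E+\epsilon$.

**Definition 2.2.** Consider a rectangle of pixels.

- A *layout* is a partition of the rectangle into connected *parts*. An edge between two different parts is a *wall*.
- A *pattern* is a set $S$ of edges that are not walls. The space $V_S$ consists of the images whose jumps are all walls or elements of $S$.
- The *value* of $S$ for an image $g$ is

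$$\phi_S(g)=\lambda|S|+\min\{\tfrac12\|v\|_A^2:\ g+v\in V_S\}. \tag{3}$$

Thus $\min_S\phi_S$ is a version of (2) in which walls carry no $\ell_0$ cost. Lemma 3.8 will return from this version to (1).

### 2.1. The quantized dynamic programming method

Suppose that $u_0$ has entries in $[0,U]$. For $x\in\mathbb R^H$, let $c_j(x)$ be the sum of the fidelity terms and vertical edge terms of (1) in column $j$, when that column equals $x$.

**Algorithm 1.** Quantized dynamic programming for (1).

1. Set $J=\lceil U\sqrt{(1+8\beta)HN/(8\epsilon)}\rceil$ and $\mathcal G=\{0,U/J,\dots,U\}$. Set $\Psi=c_1$ on $\mathcal G^H$.
2. For $j=2,\dots,N$, do the following.
   - For $h=1,\dots,H$, replace the restriction $\psi$ of $\Psi$ to each line in coordinate direction $h$ by
   $$x\mapsto\min\Big\{\psi(x),\ \lambda+\min_{y\in\mathcal G}\big[\psi(y)+\tfrac\beta2(x-y)^2\big]\Big\}.$$
   - Add $c_j$ to $\Psi$.
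3. Minimize $\Psi$ and recover an image by backtracking.

### 2.2. Programmable modules

The hard inputs are assembled from blocks with several competing patterns. These patterns all present the same quadratic form to the rest of the image, and their lower order terms can be prescribed.

For $\sigma\in\{0,1\}^m$ and a real vector $\zeta$, a *program* is a function

$$p(\sigma,\zeta)=\sum_j\sigma_j\langle f_j,\zeta\rangle+\sum_{j\le l}\nu_{jl}\sigma_j\sigma_l.$$

We write $|p|$ for the largest absolute value of its coefficients.

**Definition 2.3.** An *$m$-bit module* consists of:

- a layout, some of whose parts are called *terminals*;
- distinct patterns $S_\sigma$, $\sigma\in\{0,1\}^m$, called *states*, which contain no edge inside a terminal;
- a constant $\kappa$ and a positive definite rational quadratic form $q$, with one variable per terminal;
- for every sufficiently small program $p$, an image $g[p]$ that vanishes on the terminals and is continuous in $p$.

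We require three properties.

**(M1)** If (3) is restricted to those $v$ that take the constant values $\zeta$ on the terminals, then the value of $S_\sigma$ for $g[p]$ is $\kappa+q(\zeta)+p(\sigma,\zeta)$.

**(M2)** Every pattern $S$ that is not a state has $\phi_S(g[0])>\kappa$.

**(M3)** For rational $p$, the image $g[p]$ can be approximated in time polynomial in the length of $p$ and the number of digits requested.

Now place $r$ disjoint copies of a module in a larger rectangle, whose layout restricts to that of each copy. Assume that only terminal pixels have neighbours outside their copy. Let $g=g[p_i]$ on copy $i$ and $g=0$ elsewhere. Call a pattern *regular* if it is the union of one state $S_{\sigma^i}$ from each copy.

Let $\xi$ list the values of $v$ on the terminals and on the parts outside the copies, and let $\zeta_i$ list those on the terminals of copy $i$. By (M1), the value of a regular pattern with $\xi$ held fixed is

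$$r\kappa+Q_{\rm out}(\xi)+\sum_{i=1}^r\big[q(\zeta_i)+p_i(\sigma^i,\zeta_i)\big]. \tag{4}$$

Here $Q_{\rm out}\ge0$ collects the quadratic terms of the pixels and edges that lie in no copy.

**Lemma 2.4.** *There is $\gamma>0$, depending only on the module, such that if $\sum_i|p_i|\le\gamma$, then every irregular pattern has value at least $r\kappa+\gamma$.*

**Proof.** By (M2) and continuity, there is $\gamma_0\in(0,\lambda]$ such that, for small $p$, every non-state has value at least $\kappa+\gamma_0$. By (M1), every state has value at least $\kappa-O(|p|)$. An irregular pattern either restricts to a non-state in some copy or contains an edge lying in no copy. After dropping the quadratic terms outside the copies, its value is therefore at least $r\kappa+\gamma_0-O(\sum_i|p_i|)$. □

We also use the usual elimination formula. Let $M\succ0$, and split $\xi$ into terminal variables $\zeta$ and interior variables $\xi_I$. Let $\mathcal E\zeta$ be the *harmonic extension* of $\zeta$, defined by $(M\mathcal E\zeta)_I=0$. Then

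$$\min_{\xi_I}\big[\tfrac12\|\xi\|_M^2+\langle f,\xi\rangle\big]=\tfrac12\|\mathcal E\zeta\|_M^2+\langle f,\mathcal E\zeta\rangle-\tfrac12f_I^\top M_{II}^{-1}f_I. \tag{5}$$

If $f$ is linear in $\sigma$, the last two terms form a program.

### 2.3. Switches, registers and cells

**The switch.** This layout has four rows and $18k+2$ columns, where $k$ is a large integer depending only on $\beta$. Divide the inner columns into thirds of width $6k$.

- The part $B$ is row 4.
- The part $X$ consists of rows 1–3 of the first column and row 1 of the left third. The part $Y$ is its mirror image.
- Cut each outer third into two vertical strips of width $3k$, and the middle third into three of width $2k$. At the centre of each strip place a *head*, a part made of three horizontally consecutive pixels. From left to right, the heads lie in rows $2,3,2,3,2,3,2$.
- The remaining pixels form the part $Z$.

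In the following sketch, each asterisk is a head.

```
X | X X X X X X | Z Z Z Z Z Z Z Z Z | Y Y Y Y Y Y | Y
X | Z * Z Z Z Z | Z * Z Z Z Z Z * Z | Z Z Z Z * Z | Y
X | Z Z Z Z * Z | Z Z Z Z * Z Z Z Z | Z * Z Z Z Z | Y
B | B B B B B B | B B B B B B B B B | B B B B B B | B
```

The terminals are $X,Y,B$. Each head touches $Z$ at both ends and along one long side. The part along its other long side is its *type*. The seven types are $X,B,Z,B,Z,B,Y$.

**The register.** For $m\ge2$, place $\mu=m^2$ switches side by side. Merge each $Y$ with the next $X$, and merge all the parts $B$. Denote the values on the resulting parts by $x_0,\dots,x_\mu$ and $b$. The terminals are $x_0,x_\mu,b$.

**The cell.** Let $d=H-3\ge1$. Place $2d$ registers side by side in rows 1–4. Merge the adjacent upper terminals, which gives parts $X_0,\dots,X_{2d}$, but do not merge the bottom terminals. Beneath each register, make each of the rows $5,\dots,H$ one part. Finally add one column at each end. In these two columns, rows 1–4 form one part and every other pixel is a part.

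Let $b_{h,l}$ denote the part meeting row $h+3$ at position $l$, where $1\le h\le d$ and $0\le l\le2d+1$. Positions $0$ and $2d+1$ are the end columns, and their $2d$ parts are the terminals. We use the same symbol for a part and for the value of $v$ on it.

Each of the $d$ lower rows crosses only $2d+1$ walls in a cell, however large $m$ is. This is what keeps the loss of precision small.

## 3. Complexity analysis

We first prove the upper bound. We then show that the three layouts carry modules, and use a chain of cells for the lower bound.

**Theorem 3.1.** *Fix $H$. For $U\ge1$, $0<\epsilon\le1$ and $u_0\in[0,U]^{H\times N}$, algorithm 1 returns an $\epsilon$-minimizer in $O(N^{1+H/2}U^H\epsilon^{-H/2})$ arithmetic operations.*

**Proof.** The horizontal cost between two columns is a sum over the rows, so the algorithm minimizes $E$ exactly over $\mathcal G^{H\times N}$. Each line is updated in $O(J)$ operations by the distance transform of [18]. The total is $O(HN(J+1)^H)$.

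Truncation to $[0,U]$ does not increase $E$, so there is a minimizer $u^*$ in this range. It minimizes the quadratic part of $E$ on the subspace of images that jump only where $u^*$ does. Rounding $u^*$ entrywise to $\mathcal G$ gives an image $\hat u$ in that subspace. Since $\|A\|\le1+8\beta$,

$$E(\hat u)-E(u^*)\le\tfrac12\|\hat u-u^*\|_A^2\le\frac{(1+8\beta)HNU^2}{8J^2}\le\epsilon.\qquad\square$$

SETH states that for every $\eta>0$ there is a clause size for which satisfiability on $n$ variables cannot be decided in time $O(2^{(1-\eta)n})$. All algorithms below are deterministic, and $L$ is the bit length of the input $(u_0,\epsilon)$.

**Theorem 3.2.** *Assume SETH, and fix rational $\lambda,\beta>0$. There is $U=U(\lambda,\beta)$ such that the following holds for every $H\ge4$ and $\delta>0$. No algorithm computes an $\epsilon$-minimizer of (1), for all rational $u_0\in[0,U]^{H\times N}$ and $\epsilon\in(0,1)$, in time*

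$$\epsilon^{-(H-3)/2+\delta}\,2^{o(N)}L^{O(1)}. \tag{6}$$

We need six lemmas. Multiplying $g$ by a positive number and $\lambda$ by its square rescales all pattern values equally. We therefore construct the modules for

$$\lambda=\lambda_0:=(1+5\beta)/3$$

and rescale at the end. The first lemma shows that a chain of quadratic forms can compute a sum.

**Lemma 3.3.** *Let $q$ be a positive definite rational form on $\mathbb R^d\times\mathbb R^d$. Suppose that its Hessian $M$ has an invertible off-diagonal block $-C$. Choose a rational $\alpha>0$ with $M\succeq2\alpha I$ and an integer $\Theta\ge2\|M\|\|C^{-1}\|$. In time polynomial in $r$, one can compute rational matrices $D_i,\Pi_i,R$ such that*

$$\|D_i\|,\ \|\Pi_i\|=O(1),\qquad\|\Pi_i^{-1}\|\le\Theta^i,\qquad\tfrac\alpha2I\preceq R^{-1}\preceq\alpha I,$$

*and the following holds. For any $y_1,\dots,y_r\in\mathbb R^d$, with $t_i=\Pi_{i-1}^{-1}y_i$,*

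$$\min_{x_0,\dots,x_r}\sum_{i=1}^r\Big[q(x_{i-1},x_i)-\langle t_i,D_ix_{i-1}-Cx_i\rangle+\tfrac12\|t_i\|_{D_i}^2\Big]=\tfrac12\Big\|\sum_iy_i\Big\|_{R^{-1}}^2. \tag{7}$$

*If $\sum_iy_i=0$, the minimizer is $x_i=-\Pi_i^{-1}\sum_{j\le i}y_j$.*

**Proof.** The form $\sum_iq(x_{i-1},x_i)-\frac\alpha2\|x_0\|^2$ has Hessian at least $\alpha I$. Block Gaussian elimination writes it as

$$\tfrac12\sum_{i=1}^r\|x_{i-1}-K_ix_i\|_{D_i}^2+\tfrac12\|x_r\|_{D_{r+1}}^2,\qquad K_i=D_i^{-1}C, \tag{8}$$

where $0\prec D_i\preceq2\|M\|I$. Put $\Pi_0=I$ and $\Pi_i=K_1\cdots K_i$. Then $\|\Pi_i^{-1}\|\le\Theta^i$. Define

$$R=\alpha^{-1}I+\sum_{i=1}^{r+1}\Pi_{i-1}D_i^{-1}\Pi_{i-1}^\top.$$

The sum is the $x_0$ block of the inverse Hessian of (8), so it is at most $\alpha^{-1}I$. This gives the bounds on $R$ and $\Pi_i$.

Let $\rho_0=x_0$, $\rho_{r+1}=x_r$, and $\rho_i=x_{i-1}-K_ix_i-t_i$ for $1\le i\le r$. The objective in (7) equals $\frac\alpha2\|\rho_0\|^2+\frac12\sum_{i\ge1}\|\rho_i\|_{D_i}^2$. The only constraint on these residuals is

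$$\rho_0-\sum_{i=1}^{r+1}\Pi_{i-1}\rho_i=\sum_iy_i.$$

Solving this least squares problem gives (7). If $\sum_iy_i=0$, all residuals vanish at the minimum, which gives the formula for $x_i$. □

**Lemma 3.4.** *For sufficiently large $k$, the switch carries a one-bit module with $\|g[p]\|_\infty\le2$. The $XY$ coefficient of its form is nonzero.*

**Proof.** Let $g$ equal $(c_j,0,-c_j')$ on head $j$ and vanish elsewhere. Until step 4 we take $c'=c$.

*Step 1: one head.* Suppose that $v=z$ on $Z$ and $v=\xi_\Omega$ on the type $\Omega$ of the head. Write the three values on the head as $z\mathbf 1+w$. Up to terms independent of $w$, the quadratic energy of its pixels and incident edges is

$$\tfrac12w^\top A_0w+\big(z+\beta(z-\xi_\Omega)\big)\mathbf 1^\top w,\qquad
A_0=\begin{pmatrix}1+4\beta&-\beta&0\\-\beta&1+4\beta&-\beta\\0&-\beta&1+4\beta\end{pmatrix}.$$

With $a=(-1,1,0)^\top$, put

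$$F=a^\top A_0^{-1}\mathbf 1=\frac{\beta}{(1+4\beta)^2-2\beta^2}>0,\qquad G=a^\top A_0^{-1}a\ge\frac{\|a\|^4}{a^\top A_0a}=\frac2{1+5\beta}.$$

Let $\xi\in\mathbb R^4$ list the values on $X,Y,B,Z$, with unit vectors $e_X,e_Y,e_B,e_Z$. For head $j$ of type $\Omega$, set

$$\eta_j=e_Z+\beta(e_Z-e_\Omega).$$

The vectors $\eta_j$ span $\mathbb R^4$.

Forbidding a jump on the left edge of the head imposes $a^\top w=c_j$. This raises the minimum over $w$ by $(c_j+F\langle\eta_j,\xi\rangle)^2/(2G)$. By the symmetry of $A_0$, forbidding the right jump instead gives the same expression with $-c_j'$ in place of $c_j$.

*Step 2: simple patterns.* Call a pattern *simple* if it consists of exactly one edge of each head. Let $\theta_j=c_j$ if it contains the right edge of head $j$, and $\theta_j=-c_j'$ otherwise. With $\xi$ fixed, its value is

$$7\lambda+\tfrac12\xi^\top M\xi+\frac FG\Big\langle\sum_j\theta_j\eta_j,\xi\Big\rangle+\frac1{2G}\sum_j\theta_j^2, \tag{9}$$

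where $M$ is the same for all simple patterns and does not depend on $g$.

The matrix $M$ is a Schur complement of a positive diagonal matrix plus a weighted graph Laplacian. Hence it has nonpositive off-diagonal entries and positive row sums.

Up to $O(1)$, the part $Z$ has $42k$ pixels and shares $6k$, $6k$ and $18k$ edges with $X$, $Y$ and $B$. Thus $Me_Z=6k\sum_j\eta_j+O(1)$. We can therefore choose rational $c_j=1+O(1/k)$ with

$$Me_Z=6k\sum_jc_j\eta_j. \tag{10}$$

We claim that $\eta_i^\top M^{-1}\eta_j>0$ for all $i,j$. Let $\varphi=M^{-1}\eta_j$. Since $\mathbf 1^\top M\varphi=1$, the maximum of $\varphi$ is positive. At an index where it is attained, $M\varphi=\eta_j$ is positive, so that index is $Z$. Hence $\langle\eta_i,\varphi\rangle\ge\varphi_Z>0$.

The minimum of (9) over $\xi$ is a constant minus a positive multiple of $\|\sum_j\theta_j\eta_j\|_{M^{-1}}^2$. By the claim, the best simple patterns are exactly $\theta=c$ and $\theta=-c$. Call them $S_0$ and $S_1$.

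*Step 3: all other patterns.* Put $\omega=1/(2G)\le(1+5\beta)/4$. Then

$$\omega<\lambda,\qquad\lambda+\omega<1+4\beta,\qquad\omega<1+\tfrac32\beta. \tag{11}$$

Taking $\xi=0$ in (9) gives $\phi_{S_0}\le7(\lambda+\omega)+O(1/k)$. We bound the value of an arbitrary pattern $S$ from below, one strip at a time.

Suppose first that $S$ contains no edge of the strip apart from head edges. Each of $X,Y,B,Z$ that meets the strip does so in a connected set of at least $2k$ pixels. On such a set $v$ is constant, and a value $z$ costs at least $kz^2$. The minimal head energy is convex in these constants, with gradient $O(1)$ at zero. Setting them to zero therefore changes the lower bound by $O(1/k)$. Up to this error, the strip costs at least

$$2\lambda,\qquad\lambda+\omega,\qquad1+4\beta$$

when $S$ contains two, one or no head edges. For the last case, note that the end values of the head differ by $2c_j$, and that $(1,0,-1)$ is an eigenvector of $A_0$ with eigenvalue $1+4\beta$.

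Suppose next that $S$ contains another edge of the strip. If it also contains a head edge, the strip costs at least $2\lambda$. Otherwise the end values again differ by $2c_j$. The two end pixels then cost at least $c_j^2$, and the head edges cost $\beta c_j^2$. The path of four edges that joins the ends through the row above costs at least $\beta c_j^2/2$. So the strip costs at least $\lambda+1+\frac32\beta-O(1/k)$.

Finally, each edge of $S$ lying in no strip costs an additional $\lambda$. By (11), for large $k$ every non-simple pattern has a larger value than $S_0$.

*Step 4: programming.* Eliminate $z$ from (9) by (5). The result is

$$7\lambda+q(\zeta)+\langle\Lambda\theta,\zeta\rangle+\chi(\theta),$$

with a rational linear map $\Lambda$ and a rational quadratic form $\chi$. The map $\Lambda$ is onto $\mathbb R^3$ because the $\eta_j$ span. Equation (10) gives $\Lambda c=0$. Also $\chi(c)>0$, since it is the quadratic energy of a nonzero image.

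Set $\kappa=7\lambda+\chi(c)$, and let $\Lambda^+$ be a rational right inverse of $\Lambda$. Given a small program $\sigma(\langle f,\zeta\rangle+\nu)$, keep $c$ and take $c'=tc-\Lambda^+f$. Here $t$ is the root near $1$ of

$$\chi(tc-\Lambda^+f)=\chi(c)+\nu.$$

This quadratic equation has the simple root $1$ when $p=0$, so $t$ is well defined, continuous and computable. The value of $S_0$ does not depend on $c'$, and $S_1$ has $\theta=-c'$. Thus (M1) and (M3) hold, and steps 2 and 3 give (M2).

The $XY$ entry of the Hessian of $q$ is $M_{XY}-M_{XZ}M_{ZY}/M_{ZZ}$, which is negative. □

From now on $k$ is fixed.

**Lemma 3.5.** *The register carries an $m$-bit module.*

**Proof.** Let $s\in\{0,1\}^\mu$ list the states of the switches. Name the first $m$ bits $\sigma_1,\dots,\sigma_m$, and the others $\pi_{jl},\pi_{jl}'$ for $j<l$. Call $s$ a *codeword* if

$$\sigma_j+\sigma_l-2\pi_{jl}-\pi_{jl}'=0\qquad\text{for all }j<l.$$

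There is exactly one codeword for each $\sigma$, and it has $\pi_{jl}=\sigma_j\sigma_l$. The left sides have absolute value at most $3$. Adding them with distinct powers of $4$ as weights gives an integer form $\sum_iw_is_i$ that vanishes exactly on the codewords.

Let $q$ be the form of the switch. Completing the square gives

$$Q(x,b):=\sum_{i=1}^\mu q(x_{i-1},x_i,b)=\sum_{i=1}^\mu q(x_{i-1}',x_i',0)+a_0b^2,\qquad x_i'=x_i-\varphi_ib,$$

with rational $\varphi_i$ and $a_0>0$. Apply lemma 3.3 in dimension one to $q(\cdot,\cdot,0)$ and the variables $x_i'$, with $y_i=\tau_1w_is_i$ for a rational $\tau_1>0$. Since $s_i^2=s_i$, the last two terms of the $i$th bracket in (7) form a program for switch $i$. Fix $\tau_1$ so small that lemma 2.4 applies with room to spare.

Omit the additive constant in (4). Then irregular patterns and non-codewords have positive value. A codeword has value zero, attained at $b=0$ and some $x=x^s$, so its energy is $Q(x-x^s,b)$. By lemma 3.3, $x_0^s=x_\mu^s=0$, and $x_i^s$ is linear in $\sigma$ for $i\le m$. Take the codewords as the states. Then (M2) holds.

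To obtain (M1), add $\sigma_j\langle f_j,(x_{j-1},x_j,b)\rangle$ to the program of switch $j$ for each $j\le m$. On a codeword, shift $x$ by $x^s$ and use (5). With $\zeta=(x_0,x_\mu,b)$, the energy becomes

$$\hat q(\zeta)+\sum_{j=1}^m\sigma_j\langle f_j,\mathcal E_j\zeta\rangle+\psi(\sigma).$$

Here $\hat q(\zeta)=Q(\mathcal E\zeta)$, and $\mathcal E_j\zeta$ lists the entries $(x_{j-1},x_j,b)$ of the harmonic extension. The function $\psi$ is a quadratic form in $\sigma$ whose coefficients tend to zero with the $f_j$.

Each $\mathcal E_j$ is invertible. Indeed, if $b=x_{j-1}=x_j=0$, then the three-term recurrence for the harmonic extension forces $x=0$. The $f_j$ can therefore produce any small terms linear in $\zeta$.

The constant terms in the programs of the switches $\sigma_j$ and $\pi_{jl}$ can add any small quadratic form in $\sigma$. We use them to cancel $\psi$ and to supply the required $\nu_{jl}$. All these corrections are rational polynomials in the coefficients of $p$ and vanish at $p=0$. This proves (M1) and (M3). □

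**Lemma 3.6.** *The cell carries an $m$-bit module.*

**Proof.** Register $l$ has form $\hat q$ and terminal values $\zeta_l=(X_{l-1},X_l,b_{1,l})$. Let $w(\sigma)=\tau_2\sum_j2^j\sigma_j$ for a rational $\tau_2>0$. Put $\iota_1=(0,1,0)$, $\iota_{2d}=(1,0,0)$, and $\iota_l=(1,1,0)$ otherwise. Program register $l$ so that its bracket in (4) is

$$\hat q\big(\zeta_l-w(\sigma^l)\iota_l\big)+\big\langle f_l(\sigma^l),\zeta_l-w(\sigma^l)\iota_l\big\rangle+\nu_l(\sigma^l),$$

where $f_l$ is linear and $\nu_l$ is a quadratic form. This differs from $\hat q(\zeta_l)$ by a program. Fix $\tau_2$ so small that lemma 2.4 applies for all small $f_l,\nu_l$.

When $f_l=\nu_l=0$, the sum of these brackets and $Q_{\rm out}$ is nonnegative. It can vanish only if $w(\sigma^l)=X_l=w(\sigma^{l+1})$ for $0<l<2d$, which means that all $\sigma^l$ agree. Take the patterns with a common $\sigma$ as the states. Then (M2) holds.

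The form $Q_{\rm out}$ does not involve $X_1,\dots,X_{2d-1}$. In state $\sigma$, shift these variables by $w(\sigma)$. The energy becomes

$$Q(\xi)+\sum_l\langle f_l(\sigma),\zeta_l\rangle+\sum_l\nu_l(\sigma),\qquad Q=Q_{\rm out}+\sum_l\hat q(\zeta_l).$$

We claim that a harmonic extension for $Q$ with all $\zeta_l=0$ vanishes identically.

The equation at an interior part $b_{h,l}$ involves its existing neighbours $b_{h\pm1,l}$ and $b_{h,l\pm1}$ with nonzero coefficients. Besides these, it involves only $b_{h,l}$ and, if $h=1$, the values $X_{l-1}=X_l=0$. Induction on $h$ gives

$$b_{h,l}=0\qquad\text{for }h\le l\le2d+1-h.$$

So all values at positions $d$ and $d+1$ vanish. The same equations then propagate zero to the left and right, as far as the terminals. This proves the claim.

The map from the terminal values to $(\zeta_1,\dots,\zeta_{2d})$ is thus injective, so its transpose is onto. By (5), the $f_l$ can produce any small terms linear in the terminal values. The form $\nu_1$ then corrects the quadratic form in $\sigma$. As before, the corrections are rational polynomials vanishing at $p=0$, so (M1) and (M3) hold. □

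The admissible programs of a cell may be extremely small in terms of $m$. That loss is paid only once. The loss that accumulates along a chain of cells is the factor $\Theta$ of lemma 3.3, which we now bound.

**Lemma 3.7.** *Regard the form of the cell as a function of its left and right terminal values. It satisfies the assumptions of lemma 3.3 with $\Theta=O(m^{4d^2})$, where the constant depends only on $H$ and $\beta$.*

**Proof.** Fix a state $S$. Deleting the walls and the edges of $S$ splits the cell into connected components. Let $\widetilde M$ be the matrix of $\|\cdot\|_A^2$ in the basis of their indicator functions, and let $\mathcal I$ be the set of non-terminal components. The Hessian $M$ of the form of the cell is the Schur complement of $\widetilde M$ onto the terminals. A terminal has at most four pixels, so $\|C\|\le\|M\|\le4(1+8\beta)$.

We use the path expansion of Curtis, Ingerman and Morrow [19]:

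$$\det C\cdot\det\widetilde M[\mathcal I]=\sum_{\mathcal P}\operatorname{sgn}(\mathcal P)\,w(\mathcal P)\det\widetilde M[\mathcal I\setminus\mathcal P]. \tag{12}$$

Brackets denote principal submatrices. The sum runs over the families $\mathcal P$ of $d$ disjoint paths of components from the left to the right terminals through $\mathcal I$. The weight $w(\mathcal P)$ is the product of $-\widetilde M_{ij}>0$ over all steps, and the sign is that of the induced permutation of the terminals. To obtain (12), expand the minor whose rows are the left terminals and $\mathcal I$ and whose columns are the right terminals and $\mathcal I$, and group the permutations by their paths.

Disjoint paths across a rectangle preserve their vertical order. Hence every term of (12) is positive. Keep only the family of straight paths $b_{h,0},\dots,b_{h,2d+1}$, whose weight is $\beta^{d(2d+1)}$. It has $2d^2$ interior components, each with diagonal entry $O(m^2)$. By the Hadamard–Fischer inequality,

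$$\det\widetilde M[\mathcal I]\le O(m^{4d^2})\det\widetilde M[\mathcal I\setminus\mathcal P].$$

Thus $\det C=\Omega(m^{-4d^2})$, and $\|C^{-1}\|\le\|C\|^{d-1}/\det C=O(m^{4d^2})$. □

It remains to enforce the walls. The adjacency graph of the parts of a layout is planar, so it can be properly coloured with $0,\dots,5$ in polynomial time. Regard such a colouring as an image $\mathrm{col}$.

**Lemma 3.8.** *Let $\lambda>0$ be arbitrary, let $\Gamma>2\|g\|_\infty+2\sqrt{10\lambda(1+4\beta)}$, and put $u_0=A(g+\Gamma\,\mathrm{col})$.*

*(a) If $u$ is an $\epsilon$-minimizer with $\epsilon\le\lambda$, then the set $S$ of its non-wall jumps satisfies $\phi_S(g)\le\min_{S'}\phi_{S'}(g)+\epsilon$.*

*(b) If $S$ has minimal value and $v$ attains (3), then $g+\Gamma\,\mathrm{col}+v$ minimizes $E$.*

**Proof.** Write $u=g+\Gamma\,\mathrm{col}+v$, and let $S(u)$ be its set of non-wall jumps. These are also the non-wall jumps of $g+v$. By (2), there is a constant $E_0$ such that

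$$E(u)\le E_0+\lambda|S(u)|+\tfrac12\|v\|_A^2,$$

with equality when every wall is a jump of $u$. Both claims follow once equality is shown for all $\lambda$-minimizers.

Changing the value at one pixel $i$ can lower the quadratic term by $(Av)_i^2/(2A_{ii})$, and creates at most four jumps. A $\lambda$-minimizer therefore has $\|Av\|_\infty^2\le10\lambda(1+4\beta)$. The matrix $A^{-1}$ is nonnegative with unit row sums, so $\|v\|_\infty\le\|Av\|_\infty$. By the choice of $\Gamma$, every wall is a jump. □

We can now prove the lower bound.

**Proof of theorem 3.2.** *Step 1: encoding a vector sum.* Fix $m\ge2$. Let $a_1,\dots,a_n,a^*\in\mathbb Z^d$ have entries of absolute value at most an integer $P\ge1$. We want to find $s\in\{0,1\}^n$ with

$$\sum_js_ja_j=a^*. \tag{13}$$

Put $r=\lceil n/m\rceil$, and pad the list with zero vectors to length $rm$. Place $r$ cells side by side, merging the right terminals of each with the left terminals of the next. Then $N=O(n)$ and $Q_{\rm out}=0$. The states $\sigma^1,\dots,\sigma^r$ of the cells together encode $s$.

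Apply lemma 3.3, with $\Theta$ from lemma 3.7, to

$$y_i=\tau\sum_{j=1}^m\sigma_j^ia_{(i-1)m+j},\qquad\tau=\frac{c_0}{rP\Theta^r},$$

where $c_0>0$ is a small rational constant. As the program of cell $i$, take the last two terms of the $i$th bracket in (7), together with $-\tau\langle a^*,R^{-1}y_i\rangle$. Each program has size $O(c_0/r)$, so lemma 2.4 applies.

By (4) and (7), the regular pattern that encodes $s$ has value

$$\phi^*+\frac{\tau^2}2\Big\|\sum_js_ja_j-a^*\Big\|_{R^{-1}}^2,\qquad\phi^*=r\kappa-\frac{\tau^2}2\|a^*\|_{R^{-1}}^2. \tag{14}$$

Let $\Delta=\alpha\tau^2/4$. For small $c_0$, we have $\Delta\le\min(\gamma,\lambda_0)$. Patterns that encode solutions of (13) then have value $\phi^*$, and all other patterns have value at least $\phi^*+\Delta$.

*Step 2: passing to a rational input.* To return to the given $\lambda$, multiply $g$ by $\sqrt{\lambda/\lambda_0}$, and multiply $\phi^*$ and $\Delta$ by $\lambda/\lambda_0$. By decreasing $c_0$, we may assume that $\Delta<1$.

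We have $\phi_S(g)=\lambda|S|+\frac12\operatorname{dist}_A(g,V_S)^2$. The distance is $1$-Lipschitz in the $A$-norm and is at most $\|g\|_A=O(\sqrt N)$. Use (M3) to round $g$ entrywise to within a small multiple of $\Delta/N$. Then every pattern value changes by at most $\Delta/8$.

Form $u_0$ as in lemma 3.8, with rational $\Gamma$. By lemma 3.4, its entries are bounded in terms of $\lambda$ and $\beta$ alone. Adding a constant, which only translates the problem, places them in $[0,U]$.

Put $\epsilon=\Delta/2$. If (13) is solvable, lemma 3.8(a) shows that the pattern of any $\epsilon$-minimizer had value at most $\phi^*+3\Delta/4$ before rounding. It therefore encodes a solution, which we can read off and check. The construction takes time polynomial in $n+\log P$, and

$$\epsilon^{-1/2}=O\big(nP\,\Theta^{n/m}\big). \tag{15}$$

*Step 3: Subset Sum.* We use the following theorem of [16]. Under SETH, for every $\delta'>0$ there is $\eta>0$ such that Subset Sum with $n$ positive integers and target $T$ cannot be solved in time $O(T^{1-\delta'}2^{\eta n})$.

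Suppose that an algorithm with running time (6) exists. We may assume that $\delta<d/2$. Take $\delta'=\delta/d$ and the corresponding $\eta$. By lemma 3.7, we can fix $m$ so large that $\Theta^{d/m}\le2^{\eta/2}$.

Given a Subset Sum instance, discard the numbers above $T$. Write the others, and $T$, with $d$ digits in base $\lceil(T+1)^{1/d}\rceil$. Enumerate the $d-1$ carries, each of which lies in $\{0,\dots,n\}$. This gives $(n+1)^{d-1}$ instances of (13) with $P=O(nT^{1/d})$. The original instance is solvable exactly when one of them is.

By (6) and (15), all of them are decided in total time

$$T^{1-2\delta/d}\,2^{\eta n/2+o(n)}(n+\log T)^{O(1)}=O(T^{1-\delta'}2^{\eta n}).$$

This contradicts the theorem of [16]. □

**Remark 1.** We comment on the scope of theorem 3.2.

- Steps 1 and 2 do not use SETH. They show, for every fixed $H\ge4$ and rational $\lambda,\beta>0$, that a running time polynomial in $L$ and $\log(1/\epsilon)$ would imply $\mathrm P=\mathrm{NP}$.
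- The $\ell_2$ term is essential to the construction. For $\beta=0$, parts do not interact across a jump, and both $F$ and $C$ vanish.
- In the hard instances $\epsilon$ is exponentially small in $N$, and the pixels have $O(\log(1/\epsilon))$ bits. The theorem makes no claim about inputs of fixed bit depth, periodic boundary conditions or heights $H\le3$.

## 4. An unconditional example

Algorithm 1 stores column states at a spacing of order $\sqrt{\epsilon/N}$. One might hope to discard most of them as irrelevant. The same construction limits such pruning, with no complexity hypothesis.

**Theorem 4.1.** *Fix rational $\lambda,\beta>0$, an integer $H\ge4$ and $\delta>0$. For arbitrarily small $\epsilon$ there is a real input $u_0\in[0,U]^{H\times N}$, with $U=U(\lambda,\beta)$ and $N=O(\log(1/\epsilon))$, for which (1) has at least $\epsilon^{-(H-3)/2+\delta}$ global minimizers whose restrictions to one column are pairwise at Euclidean distance at least $\sqrt\epsilon$.*

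**Proof.** Let $n_0$ be a multiple of $m$. In step 1 above, list the $dn_0$ vectors $2^je_h$, with $0\le j<n_0$ and $1\le h\le d$, followed by their negatives. Take $a^*=0$ and $P=2^{n_0}$, so that $r=2dn_0/m$.

Every subset of the first half extends to a solution of (13), and these $2^{dn_0}$ subsets have distinct sums. Rescale $g$ and form $u_0$ as in step 2, but without rounding. By (14) and lemma 3.8(b), each solution gives a global minimizer.

By lemma 3.3, the values of $v$ on the right terminals of cell $r/2$ equal $-\tau\Pi_{r/2}^{-1}$ times the sum over the first half. Since $\|\Pi_{r/2}\|=O(1)$, two of these minimizers differ by at least $c_1\tau$ on that column, where $c_1>0$ does not depend on $n_0$. Put $\epsilon=(c_1\tau)^2$. Then

$$\log_2(1/\epsilon)=2n_0\Big(1+\frac{2d\log_2\Theta}m\Big)+O(\log n_0).$$

By lemma 3.7, $(\log_2\Theta)/m\to0$ as $m\to\infty$. Fix $m$ large and let $n_0\to\infty$. Then $2^{dn_0}\ge\epsilon^{-d/2+\delta}$ and $N=O(n_0)=O(\log(1/\epsilon))$. □

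All global minimizers take values in $[0,U]$, so a volume count bounds any such family by $O(\epsilon^{-H/2})$. The exponent in theorem 4.1 is thus also within $3/2$ of the best possible, up to $\delta$.

## 5. Conclusion

We have bounded the cost of replacing the local guarantee for the $\ell_0+\ell_2$ smoothing model by a global one. Under SETH, for all fixed positive rational parameters and every height $H\ge4$, the optimal exponent of $1/\epsilon$ lies between $(H-3)/2$ and $H/2$. Quantized dynamic programming therefore has the optimal leading term. The remaining gap comes from the three rows occupied by the switches, and we do not know whether it can be closed.
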